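# Linear Time of Cutting Plane Maximum Margin Clustering via a Packing Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cutting plane maximum margin clustering (CPMMC)* is an algorithm of Zhao, Wang and Zhang. Their main theorem says that, for a fixed regularization parameter $C$ and precision $\epsilon$, it runs in time $O(sn)$ on $n$ samples of sparsity $s$. Their argument uses the Lagrangian dual of a non-convex problem, leaves its main constant unestimated, and takes the length of the inner loop from experiments. In this paper, we give a short and complete proof. The hyperplanes at which constraints are added are bounded and pairwise far apart, so disjoint neighborhoods of them each have Gaussian measure bounded below, and this limits their number. The proof covers the bias term, the class balance constraint, the inner loop and arbitrary starting points. The constant depends on the radius of the data and is exponential in the fixed parameters. Examples show that neither feature can be removed at this level of generality.

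## 1 Introduction

*Maximum margin clustering (MMC)* [10] looks for the labeling of a dataset on which a support vector machine attains the largest margin. The problem is non-convex. Zhao, Wang and Zhang [12] proposed the *CPMMC* algorithm, which generates constraints one at a time and treats each relaxation with the *constrained concave-convex procedure (CCCP)*. Their main result [12, Theorem 4.4] is that *CPMMC* takes time $O(sn)$ for fixed $C$ and $\epsilon$.

The central step in [12] bounds the number of constraints by $CR/\epsilon^2$, with $R$ independent of $n$ and $s$. It introduces $n$ auxiliary variables, forms a dual with four families of multipliers, and estimates the growth of the dual value. However, $R$ is defined through reciprocals of multipliers produced during the run, and no lower bound on these is proved. The computation omits the bias and the balance constraint, and the number of *CCCP* steps is only observed numerically.

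In this paper, we prove the theorem without tracking the progress of any objective from one constraint to the next. Each added constraint prevents further constraints from being added near the same hyperplane, so it suffices to count separated hyperplanes. No result of [12] is used.

The constant in $O(sn)$ depends on $C$, $\epsilon$ and the radius $\rho$ of the data. As in [12], $R$ is asserted to be independent of $n$ and $s$ only. We do not claim a bound polynomial in $1/\epsilon$, and we show that such a bound is false when the relaxations are solved exactly.

Section 2 reviews earlier work and fixes notations. Section 3 states the algorithm, and section 4 contains the whole proof. Section 5, which the proof does not use, gives examples concerning the constant. Section 6 concludes.

## 2 Notations and Related Works

**2.1 Cutting Plane Algorithms** The cutting plane method is due to Kelley [3]. For convex large margin problems, Tsochantaridis et al. [8] and Joachims [2] bound the number of constraints by showing that each one raises the dual value by a fixed amount. Their bounds also depend on the radius of the data. This is the strategy that [12] adapts. Wang, Zhao and Zhang [9] later placed the *CCCP* [11, 7] in the outer loop, so that cutting planes are applied only to convex problems. That is a different algorithm, and we keep the order of loops in [12].

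**2.2 Packing Arguments** Both ideas behind our count are known. Mutapcic and Boyd [5, §5.2] bound the length of a cutting-set method by showing that its iterates are separated and comparing volumes. Their bound is exponential in the dimension, which here may grow with $n$. Using Gaussian measure in place of volume is Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [6]; see [4, §3.3]. We reproduce the few lines needed. Our contribution is to combine the two for *CPMMC*, to bound the inner loop, and to give the examples. We know of no earlier complete proof for this algorithm.

**2.3 Notations** The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^N$ are explicit feature vectors, written $\phi(\mathbf x_i)$ in [12]. They have at most $sn$ non-zero entries in total, where $s\ge1$. Features that vanish on every sample are ignored, so $N\le sn$. Put $\rho=\max_i\|\mathbf x_i\|$. A hyperplane is a vector $\mathbf u=(\mathbf w,b)$, and $f_i(\mathbf u)=\mathbf w^T\mathbf x_i+b$. We write $t_+=\max\{t,0\}$. Time is counted in arithmetic operations and comparisons.

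## 3 Maximum Margin Clustering via Cutting Plane Algorithm

This section restates the algorithm of [12] and records the one property of its iterates that we need.

**3.1 Cutting Plane Algorithm** For $\mathbf c\in\{0,1\}^n$, define

$$g_{\mathbf c}(\mathbf u)=\frac1n\sum_{i=1}^n c_i\bigl(1-|f_i(\mathbf u)|\bigr),\qquad L(\mathbf u)=\max_{\mathbf c}g_{\mathbf c}(\mathbf u)=\frac1n\sum_{i=1}^n\bigl(1-|f_i(\mathbf u)|\bigr)_+ .$$

The maximum is attained by the *most violated constraint*, which has $c_i=1$ exactly when $|f_i(\mathbf u)|<1$. Given $C>0$, a balance parameter $l\ge0$ and a working set $\Omega\subseteq\{0,1\}^n$, consider

$$(3.1)\qquad \min_{\mathbf u,\ \xi\ge0}\ J(\mathbf u,\xi)=\tfrac12\|\mathbf w\|^2+C\xi\qquad s.t.\quad \Bigl|\sum_i f_i(\mathbf u)\Bigr|\le l,\quad g_{\mathbf c}(\mathbf u)\le\xi\ \ \forall\mathbf c\in\Omega .$$

The *MMC problem* is the case $\Omega=\{0,1\}^n$. *CPMMC* starts from $\Omega=\emptyset$ and repeats the following iteration.

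1. Apply the *CCCP* to (3.1), obtaining $(\mathbf u,\xi)$.
2. If $L(\mathbf u)\le\xi+\epsilon$, return $(\mathbf u,\xi)$ and the labels $\operatorname{sign}f_i(\mathbf u)$.
3. Otherwise add to $\Omega$ the most violated constraint at $\mathbf u$.

Since $L\le1$, the algorithm stops in its first iteration if $\epsilon\ge1$. We therefore assume $0<\epsilon<1$.

**3.2 Optimization via the CCCP** One *CCCP* step takes a vector $\mathbf y\in[-1,1]^n$ and solves the convex *quadratic program (QP)*

$$(3.2)\qquad \min_{\mathbf u,\ \xi\ge0}\ J(\mathbf u,\xi)\qquad s.t.\quad \Bigl|\sum_i f_i(\mathbf u)\Bigr|\le l,\quad \frac1n\sum_i c_i\bigl(1-y_if_i(\mathbf u)\bigr)\le\xi\ \ \forall\mathbf c\in\Omega .$$

It then sets $y_i=\operatorname{sign}f_i(\mathbf u)$, where $\operatorname{sign}0$ may be any number in $[-1,1]$. Let $V_t$ be the optimal value in step $t$. The procedure stops at the first $t\ge2$ with $V_t\ge(1-\alpha)V_{t-1}$ and returns either of its last two solutions. Here $\alpha=0.01$ is the relative tolerance of [12]. Equality must count as convergence, because every $V_t$ is zero when $\Omega=\emptyset$.

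In [12], the first $\mathbf y$ of each call consists of the signs of the previous hyperplane. We allow it to be any supplied vector.

Since $y_if_i\le|f_i|$, every point feasible for (3.2) is feasible for (3.1). Also, $(\mathbf u,\xi)=(\mathbf 0,1)$ is feasible for (3.2). Hence every solution of (3.2) satisfies

$$(3.3)\qquad J(\mathbf u,\xi)\le C\qquad\text{and}\qquad g_{\mathbf c}(\mathbf u)\le\xi\quad\forall\mathbf c\in\Omega .$$

## 4 Theoretical Analysis

We treat in turn the accuracy, the cost of an iteration and the number of iterations. The first statement is the observation of [12, Theorem 4.1], with its implicit hypothesis written out.

**THEOREM 4.1.** *If CPMMC returns $(\mathbf u,\xi)$, then $(\mathbf u,\xi+\epsilon)$ is feasible for the MMC problem. If $(\mathbf u,\xi)$ globally minimizes the last relaxation (3.1), then $J(\mathbf u,\xi)$ is at most the optimal value of the MMC problem.*

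*Proof.* The first claim is the stopping rule. The second holds because dropping constraints cannot raise a minimum. $\square$

Section 5.1 shows that the second claim needs its hypothesis. The remaining theorems do not assume it.

**THEOREM 4.2.** *Put $\kappa=2/\epsilon+32C\rho^2$. Each call of the CCCP makes at most $T=3+\lceil\alpha^{-1}\ln\kappa\rceil$ steps. For bounded $|\Omega|$, each step takes time $O(sn)$.*

*Proof.* If $\Omega=\emptyset$, there are two steps. Otherwise fix $\mathbf c\in\Omega$. We had $g_{\mathbf c}>\epsilon$ when it was added, so $\frac1n\sum_ic_i>\epsilon$.

Consider a solution of (3.2) with value below $C/\kappa$. It has $\xi<\epsilon/2$ and $\rho\|\mathbf w\|\le1/4$. The first inequality and $g_{\mathbf c}\le\xi$ force some $|f_i|>1/2$. The second gives $|f_i-f_j|\le1/2$ for all $j$. Thus the next $\mathbf y$ is $\pm(1,\dots,1)$. These two vectors give (3.2) the same optimal value, by the symmetry $\mathbf u\mapsto-\mathbf u$.

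Now $V_1\le C$, and each later step that does not stop multiplies the value by less than $1-\alpha$. If step $T$ is reached, then $V_{T-2}$ and $V_{T-1}$ are both below $C/\kappa$. Hence $V_{T-1}=V_T$, and the procedure stops.

For the cost of a step, let $m=|\Omega|$. The constraints of (3.2) involve $\mathbf w$ only through its inner products with the $m+1$ vectors $\sum_i\mathbf x_i$ and $\sum_ic_iy_i\mathbf x_i$, $\mathbf c\in\Omega$. The optimal $\mathbf w$ therefore lies in their span. Computing these vectors and their Gram matrix takes time $O((m+1)^2sn)$ and leaves a convex *QP* with $m+3$ variables and $m+3$ constraints. This can be solved in time depending on $m$ alone, for instance by trying each active set in its optimality conditions. Recovering $\mathbf w$ and all the $f_i$ takes time $O((m+1)sn)$. $\square$

The next theorem replaces the duality argument of [12].

**THEOREM 4.3.** *For any dataset, CPMMC adds at most*

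$$M=2\exp\bigl(64(1+\rho^2)(1+C+2C\rho^2)/\epsilon^2\bigr)$$

*constraints. In the notation of [12], the bound is $CR/\epsilon^2$, where $R=\epsilon^2M/C$ is independent of $n$ and $s$.*

*Proof.* Suppose constraints $\mathbf c^1,\dots,\mathbf c^m$ are added at the hyperplanes $\mathbf u_1,\dots,\mathbf u_m$.

*The hyperplanes are bounded.* By (3.3), $\|\mathbf w_k\|^2\le2C$. Since $L(\mathbf u_k)>0$, some $|f_i(\mathbf u_k)|$ is below $1$, so $|b_k|\le1+\rho\sqrt{2C}$. Hence $\|\mathbf u_k\|^2\le2B$, where $B=1+C+2C\rho^2$.

*The hyperplanes are separated.* Every $g_{\mathbf c}$, and therefore $L$, is $1$-Lipschitz for the seminorm $p(\mathbf u)=\frac1n\sum_i|f_i(\mathbf u)|$. Let $j<k$. The function $L-g_{\mathbf c^j}$ vanishes at $\mathbf u_j$. It exceeds $\epsilon$ at $\mathbf u_k$, because $L(\mathbf u_k)>\xi_k+\epsilon$ while $g_{\mathbf c^j}(\mathbf u_k)\le\xi_k$. Thus $p(\mathbf u_k-\mathbf u_j)>\epsilon/2$, and the translates $\mathbf u_k+K$ of the set $K=\{\mathbf v:p(\mathbf v)\le\epsilon/4\}$ are disjoint.

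*Each translate has measure bounded below.* Let $\gamma$ be the Gaussian distribution $N(\mathbf 0,\sigma^2I)$ on $\mathbb R^{N+1}$, with $\sigma=\epsilon/(8\sqrt{1+\rho^2})$. Under $\gamma$, each $f_i$ has mean zero and standard deviation at most $\epsilon/8$. So $p$ has mean at most $\epsilon/8$, and Markov's inequality gives $\gamma(K)\ge1/2$. Shifting the density and using $K=-K$, we get

$$\gamma(\mathbf u_k+K)=e^{-\|\mathbf u_k\|^2/(2\sigma^2)}\int_K\cosh\Bigl(\frac{\mathbf u_k^T\mathbf v}{\sigma^2}\Bigr)\,d\gamma(\mathbf v)\ \ge\ \tfrac12e^{-B/\sigma^2}.$$

These $m$ measures sum to at most $1$, so $m\le2e^{B/\sigma^2}=M$. $\square$

The main theorem follows.

**THEOREM 4.4.** *For any dataset with $n$ samples and sparsity $s$, and any fixed $C>0$ and $\epsilon>0$, CPMMC terminates in time $O(sn)$ with the accuracy of theorem 4.1. The implied constant depends only on $C$, $\epsilon$ and $\rho$.*

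*Proof.* By theorem 4.3, there are at most $M+1$ iterations and $|\Omega|\le M$ throughout. By theorem 4.2, each iteration makes at most $T$ steps of cost $O(sn)$. Evaluating $L$ and the most violated constraint also costs $O(sn)$. $\square$

## 5 Examples

In this section, we explain why arbitrary starting vectors were allowed, and why the constant must then depend on $\rho$ and grow exponentially in $1/\epsilon$. Every explicit dataset below is symmetric about the origin and has $l=0$, which forces $b=0$.

**5.1 How does the Starting Vector Affect CPMMC?** Suppose the warm start of [12] is followed literally, with one fixed value for $\operatorname{sign}0$. The first iteration has $\Omega=\emptyset$ and returns $\mathbf w=\mathbf 0$. If a constraint is added, it is $(1,\dots,1)$, and the next $\mathbf y$ is constant. The constraints of (3.2) then involve only the mean $\mu$ of the $f_i$. Replacing $(\mathbf w,b)$ by $(\mathbf 0,\mu)$ shows that $\mathbf w=\mathbf 0$ again, and the same holds in every later step. The most violated constraint is then $(0,\dots,0)$ or $(1,\dots,1)$. Both are satisfied, so the algorithm stops.

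Under this reading at most one constraint is added. Moreover, theorem 4.2 holds with $\rho$ replaced by $0$, since $\rho$ served only to bound $|f_i-f_j|$. Theorem 4.4 then holds with no dependence on $\rho$, but all samples land in one cluster. For the two samples $\pm1$ and $C=1$, the returned objective is $1$, whereas $w=1$ attains $1/2$.

A useful run must therefore leave $\mathbf w=\mathbf 0$, for example by starting the second iteration from the signs of a random hyperplane. Section 4 covers every such choice.

**5.2 Must the Constant Depend on $\rho$?** It must, even if warm starts are used after the second iteration.

**THEOREM 5.1.** *Let $C=1$ and $\epsilon=1/4$. For arbitrarily large $n$, there are a dataset with $s=1$ and a run of CPMMC that adds more than $n/4$ constraints. The run is warm started from its third iteration on.*

*Proof.* Let $d\ge8$ be even. Take the $n=2d$ samples $\pm r_i\mathbf e_i$, where $r_i=d^{(d+2-i)/2}$ for $1\le i\le d$, and write $v_i=r_iw_i$. Let $\mathbf c^j$ select the samples with $i\ge j$. The first iteration adds $\mathbf c^1$. Start the second with the signs $\pm1$ on $\pm r_i\mathbf e_i$.

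With these signs and $\Omega=\{\mathbf c^1,\dots,\mathbf c^k\}$, where $k\le d/2$, problem (3.2) reads

$$\min_{\mathbf v,\ \xi\ge0}\ \frac12\sum_i\frac{v_i^2}{r_i^2}+\xi\qquad s.t.\quad\sum_{i\ge j}(1-v_i)\le d\xi\quad(1\le j\le k).$$

Set $\xi=0$, $v_i=1$ for $i<k$, and $v_i=\theta r_i^2$ for $i\ge k$, with $\theta$ chosen so that $\sum_{i\ge k}v_i=d-k+1$. Summing the geometric series gives $d-k\le v_k<d$. Hence $0<v_i<1$ for $i>k$, and $\theta<1/d$.

All constraints are tight at this point. The sequence $v_i/r_i^2$ is positive, non-decreasing, and equal to $\theta$ for $i\ge k$. It therefore has the form $\sum_{j\le\min(i,k)}\lambda_j$ with $\lambda_j\ge0$ and $d\sum_j\lambda_j=d\theta<1$. These are the optimality conditions, and the solution is unique by strict convexity in $\mathbf v$.

The signs are unchanged, so the *CCCP* returns this point. Its most violated constraint is $\mathbf c^{k+1}$, and $L=(v_k-1)/d\ge3/8>\xi+\epsilon$. By induction, $\mathbf c^1,\dots,\mathbf c^{d/2+1}$ are all added. $\square$

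Each iteration reads the whole dataset, so this run takes time at least of order $n^2$, although $sn=n$.

**5.3 Must the Constant Be Exponential?** Call a run *exact* if every iteration returns a global minimizer of (3.1). The accuracy argument of [12] presumes such minimizers. Exact runs are among those of section 3, since the *CCCP* returns a global minimizer when it starts from the signs of one.

**THEOREM 5.2.** *Let $d\ge36$, $C=3$ and $\epsilon=1/(12d)$. There is a dataset with $n=6d$, $s\le2$ and $\rho=2$ on which every exact run adds at least $e^{1/(96\epsilon)}-1$ constraints.*

*Proof.* For $1\le i\le d$, take the six samples $\pm2\mathbf e_i$ and $\pm\mathbf e_0\pm\mathbf e_i$. With $a=|w_0|$, the *MMC* objective is

$$F(\mathbf w)=\tfrac12\|\mathbf w\|^2+3L(\mathbf w)=\frac{a^2}2+\frac1d\sum_{i=1}^dh(|w_i|),$$

where

$$h(t)=\frac{dt^2}2+(1-2t)_++(1-|a-t|)_++(1-a-t)_+ .$$

We claim that $h(t)\ge2-a-\frac1{2d}$. If $t>1/3$, the first term is at least $2$. If $t\le1/3$, the other terms sum to at least $2-a-t$: for $t\le a$ use the first two of them, and for $t>a$ all three give at least $3-4t\ge2-t$. The claim follows from $dt^2/2-t\ge-\frac1{2d}$.

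Thus $F\ge a^2/2+2-a-\frac1{2d}\ge\frac32-\frac1{2d}$. Equality holds at each of the points $\mathbf w^\tau=(1,\tau/d)$, where $\tau\in\{-1,1\}^d$.

Let an exact run stop at $(\mathbf w,\xi)$ with working set $\Omega$. For every $\tau$,

$$\tfrac12\|\mathbf w^\tau\|^2+3\max_{\mathbf c\in\Omega\cup\{\mathbf 0\}}g_{\mathbf c}(\mathbf w^\tau)\ \ge\ J(\mathbf w,\xi)\ \ge\ F(\mathbf w)-3\epsilon\ \ge\ F(\mathbf w^\tau)-3\epsilon .$$

So some $\mathbf c\in\Omega\cup\{\mathbf 0\}$ satisfies $L(\mathbf w^\tau)-g_{\mathbf c}(\mathbf w^\tau)\le\epsilon$. Say that this $\mathbf c$ *covers* $\tau$.

Fix $\mathbf c$. The gap $L-g_{\mathbf c}$ is the sum of $\frac1n\bigl|1-|f_j|\bigr|$ over the samples $j$ on which $\mathbf c$ differs from the most violated constraint. At $\mathbf w^\tau$, the four samples $\pm\mathbf e_0\pm\mathbf e_i$ have $|f_j|=1\pm1/d$, and flipping $\tau_i$ moves each of these values across $1$. Hence for each $i$ we can name one *bad* value of $\tau_i$, for which $\mathbf c$ differs on at least two of the four.

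Each bad coordinate contributes at least $2/(nd)=1/(3d^2)$ to the gap. A covered $\tau$ therefore has at most $d/4$ bad coordinates. Hoeffding's inequality [1] states that $d$ fair coins show at most $d/2-z$ heads with probability at most $e^{-2z^2/d}$, for $z\ge0$. So $\mathbf c$ covers at most a fraction $e^{-d/8}$ of all $\tau$, and $|\Omega|+1\ge e^{d/8}=e^{1/(96\epsilon)}$. $\square$

For exact runs, then, the number $R$ in $CR/\epsilon^2$ cannot be chosen independently of $\epsilon$, even with $C$ and $\rho$ fixed.

## 6 Conclusions

We have proved that *CPMMC* runs in time $O(sn)$, including its bias term, balance constraint and inner loop. The bound on the number of constraints uses only property (3.3) and one Gaussian estimate, so it holds for any inner solver with that property. We have not determined whether non-degenerate warm started runs obey a bound polynomial in $C$, $\rho$ and $1/\epsilon$. The $O(sn)$ theorem does not require one.

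### References

[1] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[2] T. Joachims. Training linear SVMs in linear time. In *Proc. ACM SIGKDD*, 2006.

[3] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 8:703–712, 1960.

[4] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[5] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.*, 24:381–406, 2009.

[6] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97:637–642, 1986.

[7] A. J. Smola, S. V. N. Vishwanathan, and T. Hofmann. Kernel methods for missing variables. In *Proc. AISTATS*, 2005.

[8] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *J. Mach. Learn. Res.*, 6:1453–1484, 2005.

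[9] F. Wang, B. Zhao, and C. Zhang. Linear time maximum margin clustering. *IEEE Trans. Neural Networks*, 21:319–332, 2010.

[10] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. In *Advances in Neural Information Processing Systems*, 2004.

[11] A. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 15:915–936, 2003.

[12] B. Zhao, F. Wang, and C. Zhang. Efficient maximum margin clustering via cutting plane algorithm. In *Proc. SIAM International Conference on Data Mining*, 2008.
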